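# A Generalized Newton Method with Sign Memory for Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Newton method for the absolute value equation (AVE) $Ax-|x|=b$ retains only the signs of its last iterate, and it can cycle even when the singular values of $A$ exceed 1. We ask how many past signs it must retain in order to converge. Replace the $j$th diagonal element of the generalized Jacobian of $|x|$ by a fixed function, with values in $[-1,1]$, of the last $q$ signs of $x_j$. Let $q^*(\sigma)$ be the least $q$ for which some such iteration solves the AVE, in all dimensions and from all starting signs, whenever the singular values of $A$ are at least $\sigma>1$. We prove that
$$\frac{\sigma}{8(\sigma-1)^2}<q^*(\sigma)\le\left\lceil\frac{2\sigma}{(\sigma-1)^2}\right\rceil .$$
The upper bound comes from an explicit rule that needs no line search and reaches the exact solution after $O(nq\log 2q)$ linear systems, for any $b$. For fixed $\sigma$, this linear growth in $n$ is optimal among deterministic iterations that choose their diagonal matrices from past signs.

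**Keywords:** absolute value equation, generalized Newton, finite termination, cycling

## 1. Introduction

This work concerns the absolute value equation (AVE):
$$Ax-|x|=b, \tag{1}$$
with data $A\in R^{n\times n}$ and $b\in R^n$. It has a unique solution when the singular values of $A$ exceed 1 [10]. Mangasarian [9] proposed solving it by the generalized Newton iteration:
$$\big(A-diag(sign(x^{i-1}))\big)x^i=b. \tag{2}$$
He proved global convergence for singular values exceeding 4 and asked whether exceeding 1 is enough. In [6] the constant 4 was lowered to 3, and the question was answered negatively by a cycling example. Related cycles for linear complementarity problems appear in [1].

A peculiarity of (2) is that it discards everything about the previous iterate except one sign per component. It is natural to ask whether the cycles are caused by discarding the magnitudes, or merely by forgetting the earlier signs. In the latter case, how many signs must be kept?

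To make this precise, define a **rule with memory $q$** to be any function $\psi:\{-1,0,1\}^q\to[-1,1]$. From starting sign vectors $s^0,\dots,s^{1-q}\in\{-1,0,1\}^n$, it generates for $i=1,2,\dots$:
$$d^i_j=\psi(s_j^{i-1},\dots,s_j^{i-q}),\qquad (A-D^i)x^i=b,\qquad s^i=sign(x^i), \tag{3}$$
where $D^i=diag(d^i)$. Iteration (2) is the case $q=1$, $\psi(s)=s$. We call $\psi$ **globally convergent at level $\sigma$** if (3) converges to the solution of (1) for every $n$, every $A$ with singular values at least $\sigma$, every $b$ and all starting signs. Let $q^*(\sigma)$ be the least memory of such a rule. Our main result is that for every $\sigma>1$:
$$\frac{\sigma}{8(\sigma-1)^2}<q^*(\sigma)\le\left\lceil\frac{2\sigma}{(\sigma-1)^2}\right\rceil . \tag{4}$$
Thus magnitudes are never needed, no fixed memory serves all matrices with singular values exceeding 1, and the required memory has exact order $(\sigma-1)^{-2}$ as $\sigma\downarrow1$.

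Methods that use magnitudes, such as the fixed point iteration $x^i=A^{-1}(|x^{i-1}|+b)$ and the smoothing Newton method of [3], are known to converge when the singular values exceed 1. We make no claim of beating them in arithmetic cost. Rohn's sign accord algorithm [12] uses only signs and also terminates under this assumption. However, it can take $2^{n-1}-1$ steps no matter how large the singular values are [4]. Step counts linear in $n$ were obtained in [11] for (2) when $\|A^{-1}\|_\infty<\frac12$. In [4] a method that flips one sign at a time, selected by magnitude, was shown to need at most $n\,2^{1+4r/(1-r)^2}$ flips when $\|A^{-1}\|_\infty\le r<1$. Neither assumption follows from a dimension-independent bound on the singular values. In contrast, our rule uses only signs and such a bound, and its step count is linear in $n$ and polynomial in $1/(\sigma-1)$.

In Section 2 we give the rule and prove its linear convergence and finite termination. In Section 3 we show that every rule with too short a memory fails, and that linear growth of the step count in $n$ is unavoidable. Section 4 lists some open questions.

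Our notation is as follows. The 2-norm is $\|\cdot\|$. The functions $|\cdot|$ and $sign(\cdot)$ act componentwise, with $sign(0)=0$, and $diag(d)$ is the diagonal matrix with diagonal $d$. Superscripts on vectors count iterations and subscripts denote components. All step counts refer to exact arithmetic.

## 2. The Generalized Newton Method with Sign Memory

Fix an integer $q\ge1$ and define:
$$\kappa=\sqrt{2q+1},\qquad \sigma_q=\frac{\kappa+1}{\kappa-1},\qquad w_t=\frac14\ln\frac{2t+1}{2t-1}\quad(1\le t\le q),\qquad w_{q+1}=0. \tag{5}$$
The weights $w_t$ decrease and are close to $1/(4t)$. Their sum telescopes:
$$\Theta:=\sum_{t=1}^qw_t=\tfrac12\ln\kappa,\qquad \coth\Theta=\sigma_q. \tag{6}$$
Our **generalized Newton iteration with sign memory** lets the last $q$ signs vote with these weights:
$$\theta^i=\sum_{t=1}^qw_ts^{i-t},\qquad d_j^i=\sigma_q\tanh\theta_j^i,\qquad (A-D^i)x^i=b,\qquad s^i=sign(x^i). \tag{7}$$
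By (6), $d^i_j\in[-1,1]$, and $d^i_j=\pm1$ when the last $q$ signs all equal $\pm1$. Hence (7) is of the form (3), and for $q=1$ it is exactly (2). For $\sigma>1$ we have:
$$\sigma\ge\sigma_q\iff\kappa\ge\frac{\sigma+1}{\sigma-1}\iff q\ge\frac{2\sigma}{(\sigma-1)^2}. \tag{8}$$

We first record some standard facts, which show in particular that (3) is well defined.

**Lemma 1** *Let the singular values of $A$ be at least $\sigma>1$, and let $D$ be diagonal with elements in $[-1,1]$. Then (1) has a unique solution $\bar x$, the matrix $A-D$ is nonsingular, and $x=(A-D)^{-1}b$ satisfies:*
$$(\sigma-1)\|x-\bar x\|\le\min\big\{\|Dx-|x|\,\|,\ \|D\bar x-|\bar x|\,\|\big\}. \tag{9}$$

**Proof:** The map $y\mapsto A^{-1}(|y|+b)$ is a contraction, so it has a unique fixed point $\bar x$. Also $\|(A-D)y\|\ge(\sigma-1)\|y\|$ for all $y$. The two bounds follow from the identities
$$A(x-\bar x)-(|x|-|\bar x|)=Dx-|x|,\qquad (A-D)(x-\bar x)=D\bar x-|\bar x|.\qquad\blacksquare$$

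For $i\ge1$ define the **run length** $\tau_j^i$ as the largest $\tau\in\{1,\dots,q+1\}$ such that $s_j^i=s_j^{i-1}=\dots=s_j^{i-\tau+1}$. The longer a run has lasted, the less the vote can move and the closer it is to unanimity.

**Lemma 2 Behavior of the Vote During a Run** *For the iteration (7), with $\tau=\tau_j^i$:*
$$|\theta_j^{i+1}-\theta_j^i|\le2w_\tau. \tag{10}$$
*If in addition $s_j^i\ne0$, then:*
$$0\le\Theta-s_j^i\theta_j^i\le\frac12\ln\frac{2q+1}{2\tau-1}. \tag{11}$$

**Proof:** Summation by parts and (6) give respectively:
$$\theta_j^{i+1}-\theta_j^i=\sum_{t=1}^q(w_t-w_{t+1})(s_j^i-s_j^{i-t}),\qquad \Theta-s_j^i\theta_j^i=\sum_{t=1}^qw_t(1-s_j^is_j^{i-t}).$$
The terms with $t<\tau$ vanish in the first sum, and also in the second if $s^i_j\ne0$. In the remaining terms the factor containing the signs has absolute value at most 2, and in the second sum it is nonnegative. The resulting bounds telescope to (10) and (11). ■

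We now introduce a potential function in which a component counts for less as its run grows. Let:
$$z_j^i=\frac{x_j^i}{\cosh\theta_j^i},\qquad c_\tau=\frac1{2\tau-1}-\frac1{2q+1},\qquad V_i=\sum_{j=1}^nc_{\tau_j^i}(z_j^i)^2,\qquad \rho=1-\frac1{2q+1}. \tag{12}$$
Note that $0\le c_\tau<1$ and $c_{q+1}=0$. The idea behind the next lemma is Hardy's inequality $\int_0^\infty z^2/(4t^2)\,dt\le\int_0^\infty\dot z^2\,dt$ for $z(0)=0$ [8]. A change of sign plays the role of the condition $z(0)=0$, and by (10) the vote moves at speed at most about $1/(2t)$ at time $t$ after that change.

**Lemma 3 Decrease of the Potential** *If the singular values of $A$ are at least $\sigma_q$, then the iteration (7) satisfies $V_{i+1}\le\rho V_i$ for all $i\ge1$.*

**Proof:** Fix $i$ and define:
$$Q_j=(x_j^{i+1}-x_j^i)^2-\sigma_q^{-2}\big(d_j^{i+1}x_j^{i+1}-d_j^ix_j^i\big)^2.$$
Since $D^{i+1}x^{i+1}-D^ix^i=A(x^{i+1}-x^i)$, the assumption on $A$ gives $\sum_jQ_j\le0$.

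Now fix $j$. Write $z,\tau$ for $z_j^i,\tau_j^i$, write $\tilde z,\tilde\tau$ for $z_j^{i+1},\tau_j^{i+1}$, and let $\delta=\theta_j^{i+1}-\theta_j^i$. At every iteration $x_j=z_j\cosh\theta_j$ and $d_jx_j=\sigma_qz_j\sinh\theta_j$. Hence:
$$Q_j=\tilde z^2-2z\tilde z\cosh\delta+z^2.$$
It suffices to prove the following inequality and sum it over $j$:
$$c_{\tilde\tau}\tilde z^2\le\rho c_\tau z^2+Q_j. \tag{13}$$

If $z\tilde z\le0$, then $Q_j\ge\tilde z^2$ and (13) holds.

If $z\tilde z>0$ and $\tau=q+1$, then $\tilde\tau=q+1$, and $\delta=0$ by (10). In this case (13) reads $0\le(\tilde z-z)^2$.

Finally, let $z\tilde z>0$ and $\tau\le q$. Then $\tilde\tau=\tau+1$, and (13) becomes:
$$(1-c_{\tau+1})\tilde z^2-2z\tilde z\cosh\delta+(1+\rho c_\tau)z^2\ge0. \tag{14}$$
Let $\gamma=1/(2q+1)$, so that $\rho=1-\gamma$. Using $0<1-c_{\tau+1}\le1$ for the first inequality and (10) for the last, we have:
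$$\begin{aligned}
(1-c_{\tau+1})(1+\rho c_\tau)&\ge\Big(\frac{2\tau}{2\tau+1}+\gamma\Big)\Big(\frac{2\tau}{2\tau-1}-\gamma\Big)-\gamma c_\tau\\
&=\frac{4\tau^2}{4\tau^2-1}+\frac{\gamma}{2\tau+1}\\
&>\frac{4\tau^2}{4\tau^2-1}=\cosh^2(2w_\tau)\ge\cosh^2\delta.
\end{aligned}$$
The quadratic form in (14) is therefore positive definite. ■

To pass from the potential to the error, we track the components whose memory contains an incorrect sign:
$$W_i=\{j:\ \bar x_j\ne0\text{ and }s_j^{i-t}\ne sign(\bar x_j)\text{ for some }1\le t\le q\},\qquad \mu_i=\sum_{j\in W_i}\bar x_j^2. \tag{15}$$

**Proposition 4 Global Linear Convergence** *Let the singular values of $A$ be at least $\sigma_q$. For any $b$ and any starting signs, the iteration (7) satisfies:*
$$\|x^k-\bar x\|^2\le\frac{\kappa^5}4\,\rho^{k-i}\mu_i\qquad(k\ge i\ge1). \tag{16}$$
*In particular, $\|x^k-\bar x\|\le\frac12\kappa^{5/2}\rho^{(k-1)/2}\|\bar x\|$.*

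**Proof:** We first bound the error by the potential. If $x_j^k\neq0$, then (6) gives:
$$|x_j^k|-d_j^kx_j^k=|z_j^k|\,\frac{\sinh(\Theta-s_j^k\theta_j^k)}{\sinh\Theta}.$$
Since $4\sinh^2a\le\exp(2a)-1$ for $a\ge0$, inequality (11) yields $4\sinh^2(\Theta-s_j^k\theta_j^k)\le\kappa^2c_{\tau_j^k}$. Also $4\sinh^2\Theta=(\kappa-1)^2/\kappa$. Hence $\|D^kx^k-|x^k|\,\|^2\le\kappa^3V_k/(\kappa-1)^2$. Because $\sigma_q-1=2/(\kappa-1)$, the first bound of (9) gives:
$$\|x^k-\bar x\|^2\le\frac{\kappa^3}4V_k. \tag{17}$$

We next bound the potential by $\mu_i$. For $j\notin W_i$ we have $d_j^i\bar x_j=|\bar x_j|$. Thus $\|D^i\bar x-|\bar x|\,\|\le2\sqrt{\mu_i}$, and the second bound of (9) gives $\|x^i-\bar x\|\le(\kappa-1)\sqrt{\mu_i}$. Each index $j$ is of one of three kinds:

- If $j\notin W_i$ and $x_j^i\bar x_j>0$, then $\tau_j^i=q+1$ and $j$ contributes nothing to $V_i$.
- If $j\notin W_i$ and $x_j^i\bar x_j\le0$, then $|z_j^i|\le|x_j^i|\le|x_j^i-\bar x_j|$.
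- If $j\in W_i$, then $|z_j^i|\le|x_j^i-\bar x_j|+|\bar x_j|$.

Consequently:
$$\sqrt{V_i}\le\|x^i-\bar x\|+\sqrt{\mu_i}\le\kappa\sqrt{\mu_i}. \tag{18}$$
Combining (17), Lemma 3 and (18) proves (16). The last assertion follows from $\mu_1\le\|\bar x\|^2$. ■

Estimate (16) involves only the components that are still in doubt at step $i$. This leads to a step count that does not depend on $b$. The device of turning a linear rate into the permanent elimination of one index at a time is familiar from policy iteration [13, 7].

**Proposition 5 Finite Termination** *Let the singular values of $A$ be at least $\sigma_q$. For any $b$ and any starting signs, the iteration (7) satisfies $x^i=\bar x$ for all*
$$i\ge1+\tfrac72\,n\,(2q+1)\ln(2q+1). \tag{19}$$

**Proof:** Let $m=\lfloor7\kappa^2\ln\kappa\rfloor$. Since $q+1\le\kappa^2$, we have $m-q\ge\kappa^2(7\ln\kappa-1)>0$. Since $\rho\le\exp(-\kappa^{-2})$, it follows that $\rho^{m-q}\le3\kappa^{-7}$.

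If $j\in W_{i+m}$, then $|x_j^k-\bar x_j|\ge|\bar x_j|$ for some $k$ with $i+m-q\le k<i+m$. By (16) and $q<\kappa^2/2$:
$$\mu_{i+m}\le\sum_{k=i+m-q}^{i+m-1}\|x^k-\bar x\|^2\le q\,\frac{\kappa^5}4\,\rho^{m-q}\mu_i\le\frac38\,\mu_i. \tag{20}$$

Suppose that the $n+1$ sets $W_1,W_{1+m},\dots,W_{1+nm}$ are all nonempty. By (20), the weight $\mu$ of each exceeds the sum of the weights of all later ones. Each set therefore contains an index that lies in no later set. This produces $n+1$ distinct indices, which is impossible. Hence $\mu_i=0$ for some $i\le1+nm$, and (16) gives $x^k=\bar x$ for all $k\ge i$. ■

**Remark 6** *No knowledge of the singular values is needed if the memory may grow. The iterate $x^i$ solves (1) exactly when $D^ix^i=|x^i|$, which can be read off from $d^i$ and $s^i$. Run (7) with $q=1,2,4,\dots$, each time for the number of steps in (19) rounded up, and stop when this test succeeds. If the smallest singular value of $A$ is $\sigma>1$, every step is well defined by Lemma 1. By (8) and Proposition 5 the total number of linear systems is $O(n\bar q\log2\bar q)$, where $\bar q=\lceil2\sigma/(\sigma-1)^2\rceil$.*

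## 3. Lower Bounds

We now show that no rule can do with a memory of smaller order. Our counterexample is a wave of $q$ negative signs travelling around a circle of $4q-1$ components. For $q=1$ this is the pattern of the three-dimensional cycle in [6]. Using cyclic symmetry to fit a problem to a prescribed cycle is also the approach taken for the heavy-ball method in [5]. The difficulty here is that nothing is known about the values of $\psi$ on mixed sign histories. We overcome it with a nonnegative one-sided convolution kernel that works for all such values.

In Lemma 7 and Proposition 8, components are indexed by $0,\dots,n-1$ modulo $n$. For an $n$th root of unity $\omega$ we write $\hat v(\omega)=\sum_kv_k\omega^k$. The cyclic convolution $(h*v)_k=\sum_lh_{k-l}v_l$ then has transform $\hat h\hat v$.

**Lemma 7 A One-Sided Kernel** *Let $\sigma>1$, let $q$ be a positive integer with $q\le\sigma/(8(\sigma-1)^2)$, and let $n=4q-1$. Define $h\in R^n$ by:*
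$$h_t=1+\frac{4t(n-t)}{n^2}\quad(1\le t\le2q-1),\qquad h_t=0\quad\text{otherwise}.$$
*Then for all $\lambda$ in some nonempty open interval of positive numbers:*
$$|\lambda\hat h(\omega)-1|>\sigma\,|\lambda\hat h(\omega)+1|\qquad\text{whenever }\omega^n=1,\ \omega\ne1. \tag{21}$$

**Proof:** Let $X=|1-\omega|^{-2}$. The cyclic sequence $f_t=t(n-t)$, $0\le t<n$, has second difference $-2$ at $t\ne0$ and $2n-2$ at $t=0$. Hence $\hat f(\omega)=-2nX$. Since $2q-1=(n-1)/2$:
$$2\,\mathrm{Re}\,\hat h(\omega)=\sum_{t=1}^{n-1}\Big(1+\frac{4f_t}{n^2}\Big)\omega^t=-1-\frac{8X}n. \tag{22}$$
The sequence $h$ rises monotonically from 0 to a value at most 2 and then drops to 0. Its total variation is thus at most 4, so that $|(1-\omega)\hat h(\omega)|\le4$, or:
$$|\hat h(\omega)|^2\le16X. \tag{23}$$
Let $\varepsilon=(\sigma^2-1)/(\sigma^2+1)$. By (22) and (23), for $\lambda>0$:
$$\frac{|\lambda\hat h-1|^2-\sigma^2|\lambda\hat h+1|^2}{\sigma^2+1}=-2\lambda\,\mathrm{Re}\,\hat h-\varepsilon(1+\lambda^2|\hat h|^2)\ge(\lambda-\varepsilon)+8\lambda X\Big(\frac1n-2\varepsilon\lambda\Big).$$
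The right side is positive for $\varepsilon<\lambda<1/(2n\varepsilon)$. To see that this interval is nonempty, multiply $\sigma^2+1\ge2\sigma$ by $\sigma^2+1\ge(\sigma+1)^2/2$ to get:
$$\varepsilon^2\le\frac{(\sigma-1)^2}\sigma\le\frac1{8q}<\frac1{2n}.\qquad\blacksquare$$

**Proposition 8 Cycling of Rules with Short Memory** *Let $\sigma>1$, and let $\psi$ be a rule with memory $q\le\sigma/(8(\sigma-1)^2)$ such that $\psi(1,\dots,1)=1$ and $\psi(-1,\dots,-1)=-1$. Then there exist a circulant matrix $A$ of order $n=4q-1$ with singular values exceeding $\sigma$, a vector $b$ and starting signs for which the iterates of (3) have period $n$ and none of them solves (1).*

**Proof:** Define a sign vector $s$ and the response $d$ of the rule to it by:
$$s_k=\begin{cases}1,&0\le k\le3q-2,\\-1,&3q-1\le k\le4q-2,\end{cases}\qquad d_k=\psi(s_{k-1},\dots,s_{k-q}).$$
Let $D=diag(d)$. All that we shall use about $d$ is:
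$$d\in[-1,1]^n,\qquad d_0=-1,\qquad d_k=1\quad(q\le k\le3q-2). \tag{24}$$

We first construct a vector $x$ in the closed orthant of $s$. Let $p$ be the largest index in $\{0,\dots,q-1\}$ with $d_p=-1$. Then $1+d_k>0$ for $p<k\le3q-2$. For $\lambda\ge0$, set $x_p=1$, define recursively
$$(1+d_k)x_k=\lambda\sum_{l=p}^{k-1}h_{k-l}(1-d_l)x_l\qquad(p<k\le3q-2), \tag{25}$$
and set all other components to zero. Then $x\ge0$, and $x_k=0$ wherever $s_k=-1$.

Let $u=(I+D)x$ and $v=(I-D)x$. By (24), $v$ is supported in $\{p,\dots,q-1\}$. Hence $h*v$ is supported in $\{p+1,\dots,3q-2\}$, and no index wraps around. The vector $u$ is supported in the same set, because $d_p=-1$. Thus (25) says precisely that $u=\lambda h*v$. Since $2x=u+v$ and $2Dx=u-v$:
$$2\hat x=(\lambda\hat h+1)\hat v,\qquad 2\widehat{Dx}=(\lambda\hat h-1)\hat v. \tag{26}$$

For each $\omega$, the number $\hat v(\omega)$ is a polynomial in $\lambda$ that equals $2\omega^p\ne0$ at $\lambda=0$. We may therefore pick $\lambda$ in the interval of Lemma 7 so that $\hat v(\omega)\ne0$ for all $\omega$. Then (21) and (26) give:
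$$|\widehat{Dx}(\omega)|>\sigma|\hat x(\omega)|\qquad(\omega\ne1). \tag{27}$$
These strict inequalities survive small changes of $x$ with $D$ held fixed. Each equation $\hat x(\omega)=0$ defines a proper subspace of $R^n$. So we can move $x$ slightly to obtain $sign(x)=s$ and $\hat x(\omega)\ne0$ for all $\omega$, while keeping (27).

Let $A$ be the circulant matrix that multiplies transforms by:
$$\alpha(1)=2\sigma,\qquad \alpha(\omega)=\widehat{Dx}(\omega)/\hat x(\omega)\quad(\omega\ne1).$$
It is real because $\alpha(\bar\omega)=\overline{\alpha(\omega)}$. Its singular values are the numbers $|\alpha(\omega)|$, which exceed $\sigma$ by (27). Let $b=(A-D)x$. Then $\hat b(\omega)=0$ for $\omega\ne1$, so all components of $b$ are equal.

Finally define, for all integers $i$:
$$x_j^i=x_{i+j},\qquad s_j^i=s_{i+j},\qquad d_j^i=d_{i+j}.$$
Cyclic shifts commute with $A$ and fix $b$, so $(A-D^i)x^i=b$. Moreover $s^i=sign(x^i)$ and $d_j^i=\psi(s_j^{i-1},\dots,s_j^{i-q})$. Hence $x^1,x^2,\dots$ are the iterates of (3) from $s^0,\dots,s^{1-q}$, and they have period $n$. In the component with $i+j\equiv0$ we have $x_j^i>0$ and $d_j^i=-1$. Thus $D^ix^i\ne|x^i|$, and $x^i$ does not solve (1). ■

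Our main result follows.

**Proposition 9 The Least Memory for Global Convergence** *For every $\sigma>1$, the least memory $q^*(\sigma)$ of a rule that is globally convergent at level $\sigma$ satisfies (4).*

**Proof:** The upper bound follows from (8) and Proposition 4. For the lower bound, let $\psi$ be globally convergent at level $\sigma$, and apply it to the scalar AVE $2\sigma x-|x|=\beta$ with $\beta=\pm1$. All iterates have sign $\beta$, so they eventually equal $\beta/(2\sigma-\psi(\beta,\dots,\beta))$. The solution is $\beta/(2\sigma-\beta)$, which forces $\psi(\beta,\dots,\beta)=\beta$. By Proposition 8, the memory of $\psi$ must exceed $\sigma/(8(\sigma-1)^2)$. ■

Table 1. **Bounds on the least memory given by (4).**

| Lower bound $\sigma$ on the singular values | 4 | 2 | 1.25 | 1.1 | 1.01 |
|---|---|---|---|---|---|
| Memory necessary for any rule | 1 | 1 | 3 | 14 | 1263 |
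| Memory sufficient for the rule (7) | 1 | 4 | 40 | 220 | 20200 |

**Remark 10** *The iterates in Proposition 8 have no zero components, so the cycle persists under small perturbations of $A$ and $b$. The proof uses only (24) and the fact that the $d^i$ are shifts of one vector. It therefore also covers rules that couple the components, that is, maps from the last $q$ sign vectors to $[-1,1]^n$. Such a map need only commute with cyclic shifts and return $\pm1$ in any component whose last $q$ signs all equal $\pm1$.*

Our last result shows that for fixed $\sigma$ the count (19) has optimal order in $n$, even among methods with unlimited memory. When the diagonal elements are restricted to $\pm1$, a linear lower bound for P-matrix complementarity problems is given in [2]. The short argument below allows all values in $[-1,1]$.

**Proposition 11 Necessity of Linearly Many Steps** *For every $n$ and $\sigma>1$ there is a matrix $A\in R^{n\times n}$ with singular values at least $\sigma$ and the following property. Let a deterministic method choose $d^i\in[-1,1]^n$ as a function of $A$ and $s^1,\dots,s^{i-1}$, where $(A-D^i)x^i=b$ and $s^i=sign(x^i)$. Then for some $b$, none of $x^1,\dots,x^n$ solves (1).*

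**Proof:** Let $A=a(I-S)$, where $a=n\sigma$ and $S$ has ones on its first subdiagonal and zeros elsewhere. Since $\|(I-S)^{-1}\|\le n$, the singular values of $A$ are at least $\sigma$.

For signs $\beta_j=\pm1$ and $\eta>0$ to be chosen, let $\bar x_j=\beta_j\eta^j$ and $b=A\bar x-|\bar x|$. For $d\in[-1,1]^n$, let $x=(A-diag(d))^{-1}b$ and $r=x-\bar x$. Then, with $r_0=0$:
$$(a-d_j)r_j=ar_{j-1}-(1-\beta_jd_j)\eta^j.$$
Suppose $p$ is the first index with $d_p\ne\beta_p$. Then $r_j=0$ for $j<p$, and $x_p=\bar x_p(a-\beta_p)/(a-d_p)$ has sign $\beta_p$. Furthermore, $r_p$ is a negative multiple of $\eta^p$ with coefficient independent of $\eta$, and $r_j\le r_{j-1}/2<0$ for $j>p$. Hence $x\ne\bar x$, and for all sufficiently small $\eta$:
$$sign(x)=(\beta_1,\dots,\beta_p,-1,\dots,-1). \tag{28}$$

Now simulate the method for $i=1,\dots,n$. When it selects $d^i$, choose $\beta_i\ne d_i^i$. The first index $p$ with $d^i_p\ne\beta_p$ is then at most $i$. So the right side of (28) is already determined, and we return it as $s^i$. After $n$ steps, take $\eta$ small enough that (28) holds for each of $d^1,\dots,d^n$. The simulated run is then the actual run for the resulting $b$, and none of its iterates equals $\bar x$. ■

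## 4. Conclusion

When the singular values of $A$ are at least $\sigma>1$, remembering signs is enough to remove the cycles of the generalized Newton method. For rules of the form (3), a memory of order $(\sigma-1)^{-2}$ is necessary and sufficient as $\sigma\downarrow1$. The explicit rule (7) attains this order and, for fixed $\sigma$, terminates after a number of steps linear in $n$.

Three questions remain open. The two sides of (4) differ asymptotically by a factor of 16, and we do not know whether $(\sigma-1)^2q^*(\sigma)$ has a limit. The rule (7) uses intermediate subgradients, and we do not know whether rules taking only the values $0$ and $\pm1$ of (2) can reach every level $\sigma>1$. Finally, Proposition 8 concerns rules that do not vary with the iteration count. It would be interesting to know whether a time-varying method that sees only signs can improve the order of the dimension-independent rate in Proposition 4.
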